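# Critical sample sizes for Gaussian mixtures with unknown mean and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An improper prior can be used for a Gaussian mixture if it is placed on the mean and covariance of the whole mixture. In dimension $d$, the first $d+1$ observations are then spent on these moments and say nothing about the components. We show that, for large $d$, the data remain uninformative until the sample size reaches a strictly larger multiple of $d$. We determine this multiple exactly for any number of components with a common covariance, and more generally for mixtures that are non-Gaussian in a fixed number of directions. Below it, the Bayes factor of the true mixture against normality tends to one, no test is consistent, and no clustering rule beats a constant guess. Above it, the Bayes factor grows at an explicit exponential rate, under any prior with full support on the standardised mixture. We also obtain the limiting minimax clustering error. The minimax lower bounds cover all procedures, although the Hunt–Stein theorem does not apply to the affine group.

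## 1 Introduction

A Gaussian mixture on $\mathbb R^d$ is a distribution of the form
$$
\sum_{j=1}^k p_j\,\mathcal N(\mu_j,\Sigma_j),\qquad \sum_{j=1}^k p_j=1. \tag{1}
$$
Since any component may receive no observation, the components cannot be given independent improper priors. For $d=1$, Kamary, Lee and Robert (2018) put the prior $1/\sigma$ on the mean and standard deviation of (1) itself. The other parameters then range over a bounded set, where they receive a proper prior, and two observations make the posterior proper. The multivariate case is left open in their paper.

Their calculation also shows that the marginal density of two observations is $1/(2|x_1-x_2|)$, whatever the mixture. This is an instance of predictive matching (Berger, Pericchi and Varshavsky, 1998), which in dimension $d$ concerns $d+1$ observations (Tokdar and Martin, 2021). A proper posterior may thus have learnt nothing about the components. The question for a multivariate reference analysis is how many observations it needs before it learns something, and whether another method could manage with fewer. The choice of prior is known to matter here, since conventional proper priors can produce degenerate partitions in high dimension (Chandra, Canale and Dunson, 2023).

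Sharp answers are available when the component covariances are known. For $n$ proportional to $d$, the clustering threshold was predicted by Lesieur et al. (2016), bounded by Banks et al. (2018) and established by Miolane (2017). Reimann and Van den Broeck (1996) gave a non-rigorous analysis of one hidden direction in known isotropic noise. Less is known when the covariance is unknown. The closest result is due to Davis, Díaz and Wang (2021). For two balanced components, they show that a maximum likelihood clustering attains the optimal error exponent when the separation diverges and $n/(d\log n)\to\infty$. Bui (2026) gives minimax orders for parameter estimation. To our knowledge, no sharp threshold has been established, even for $k=2$.

In this paper we find the threshold for every $k$, together with the growth rate of the Bayes factor and the optimal clustering error. The multivariate version of the prior of Kamary et al. attains the threshold without knowing the mixture or its order.

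The proofs borrow from the analysis of other high-dimensional models. Adding one measurement at a time and applying a conditional central limit theorem follows Reeves and Pfister (2019); see also Barbier et al. (2019). The Hamilton–Jacobi approach is that of Mourrat (2020), and the use of a volume-expanding flow comes from Barbier and Macris (2019). Our auxiliary model is a negatively spiked Wishart model, for which Perry et al. (2018) gave second moment bounds. El Alaoui, Krzakala and Jordan (2020) passed from vanishing overlaps to detection limits in the spiked Wigner model.

Section 2 sets up the model and the prior. Section 3 states the results, Section 4 specialises them to two components, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Mixtures with free global moments

### 2.1 Global moments and shape

Fix $r\ge1$. A *shape* is a mixture $P=\sum_{j=1}^k p_j\mathcal N(\nu_j,\Gamma_j)$ on $\mathbb R^r$, with distinct components, $p_j>0$ and $\Gamma_j\succ0$, such that
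$$
\sum_j p_j\nu_j=0,\qquad \sum_j p_j(\nu_j\nu_j^\top+\Gamma_j)=I. \tag{2}
$$
These are the matrix versions of the constraints of Kamary et al., and they confine $(p_j,\sqrt{p_j}\,\nu_j,p_j\Gamma_j)_j$ to a bounded set. We write $f$ for the density of $P$. The *Gaussian shape* has $k=1$, density $\phi$ and expectation $\mathbb E_0$.

The observations are independent and given by
$$
X_i=\mu+C\begin{pmatrix}Y_i\\ G_i\end{pmatrix},\qquad Y_i\sim P,\quad G_i\sim\mathcal N(0,I_{d-r}),\quad 1\le i\le n, \tag{3}
$$
with $G_i$ independent of $Y_i$. The vector $\mu$ and the invertible matrix $C$ are unknown and unrestricted. The global mean is $\mu$ and the global covariance is $\Sigma=CC^\top$. Every mixture (1) with a common covariance and $k\le d+1$ has the form (3), with $r=k-1$. The model also allows the covariances to differ in a fixed number of directions.

We write $z_i$ for the component label of $Y_i$, and $X,Y,G$ for the matrices with rows $X_i,Y_i,G_i$. All limits are taken with $P$ fixed, $n\to\infty$, and
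$$
m=n-d-1,\qquad m/n\to\alpha\in(0,1).
$$
Thus $\alpha$ is the fraction of the sample in excess of the minimal size, and $n/d\to1/(1-\alpha)$.

### 2.2 Bayes factors under an improper prior

We give $(\mu,C)$ the prior $|\det C|^{-d}\,\mathrm d\mu\,\mathrm dC$. Equivalently, $(\mu,\Sigma)$ has prior density $(\det\Sigma)^{-(d+1)/2}$ and the orientation of the standardised mixture is uniform. For $d=1$ this is the prior $1/\sigma$.

Let $V\subset\mathbb R^n$ be the span of $\mathbf 1=(1,\dots,1)^\top$ and the columns of $X$. It is a maximal invariant under affine transformations of the data, and its law does not depend on $(\mu,C)$. Under the Gaussian shape, $V$ is uniform among the $(d+1)$-dimensional subspaces containing $\mathbf 1$. The next lemma is a case of the classical representation of invariant likelihood ratios (Eaton, 1989).

**Lemma 1.** *For $n>d$, the Bayes factor of the shape $P$ against the Gaussian shape is the likelihood ratio of $V$,*
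$$
L_P(V)=\mathbb E_0\Big[\prod_{i=1}^n (f/\phi)(Y_i)\,\Big|\,V\Big].
$$
*Given the shape, the posterior law of $(z,Y)$ is its conditional law given $V$.*

Now let $\pi$ be a proper prior on the parameters of the shape, with $k$ possibly random. The overall Bayes factor is
$$
B_n=\int L_P(V)\,\pi(\mathrm dP).
$$
Since $\mathbb E_0B_n=1$, the posterior is proper for almost every sample of size $n>d$. If $n=d+1$, then $V=\mathbb R^n$ and $B_n=1$.

### 2.3 The cost of invariance

For $d\ge2$ the affine group is not amenable, so optimality among invariant procedures does not imply minimaxity. Following the idea of Giri, Kiefer and Stein (1963) for Hotelling's test, we reduce by the triangular subgroup and then construct a least favourable law for the orientation. That law is not uniform.

**Lemma 2.** *For every shape $P$ there are proper priors on $(\mu,C)$, and Markov kernels producing an artificial data set $X'$ from $V$ alone, such that under these priors:*

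*(a) for the shape $P$, the law of $(z,X)$ is contiguous to the law of $(z,X')$;*

*(b) for the Gaussian shape, the total variation distance between the laws of $X$ and $X'$ tends to zero.*

## 3 The critical sample size

### 3.1 Growth of the Bayes factor

The limits are described by an experiment in dimension $r$. For an $r\times r$ matrix $R\succeq0$, let
$$
\omega_R=R^{1/2}Y_1+\xi,\qquad \xi\sim\mathcal N(0,I_r)\text{ independent of }(z_1,Y_1),
$$
and let $\mathcal I(R)$ be the mutual information between $Y_1$ and $\omega_R$. Define
$$
\Psi_\alpha(R)=\frac\alpha2\log\det\Big(I+\frac R\alpha\Big)-\mathcal I(R),\qquad \Phi(\alpha)=\max_{R\succeq0}\Psi_\alpha(R). \tag{4}
$$
Choose $c>0$ with $\Gamma_j\succeq cI$ for all $j$. Conditioning on the label gives
$$
\mathcal I(R)\ge\tfrac12\log\det(I+cR). \tag{5}
$$
Hence $\Psi_\alpha(R)\to-\infty$ as $\|R\|\to\infty$, locally uniformly in $\alpha$, and the maximum exists.

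**Theorem 1.** *Under (3), $n^{-1}\log L_P\to\Phi(\alpha)$ in $L^1$. If the parameter of $P$ lies in the support of $\pi$, then also $n^{-1}\log B_n\to\Phi(\alpha)$ in $L^1$.*

For a non-Gaussian shape, set
$$
\alpha_c=\alpha_c(P)=\inf\{\alpha:\Phi(\alpha)>0\},
$$
and set $\alpha_c=1$ for the Gaussian shape. The *critical sample size* is $d/(1-\alpha_c)$.

**Lemma 3.** *Let $P$ be non-Gaussian.*

*(a) We have $0<\alpha_c<1$.*

*(b) For $\alpha<\alpha_c$, the only maximiser in (4) is $R=0$. For $\alpha>\alpha_c$, we have $\Phi(\alpha)>0$, and the maximisers stay bounded away from zero as $\alpha\downarrow\alpha_c$.*

*(c) The maximiser is unique for all but countably many $\alpha$.*

The critical size is therefore a strictly larger multiple of $d$ than the size required for propriety, and the maximiser jumps when it is crossed.

### 3.2 Detecting the mixture

The level of a test is its largest rejection probability over all nondegenerate Gaussian distributions.

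**Theorem 2.** *Let $P$ be non-Gaussian.*

*(a) If $\alpha<\alpha_c$, then $\mathbb E_0|L_P-1|\to0$. The power of any affine invariant test therefore differs from its level by $o(1)$. For any sequence of tests, invariant or not, whose level tends to zero, the infimum of the power over $(\mu,C)$ tends to zero.*

*(b) If $\alpha>\alpha_c$ and $P$ is in the support of $\pi$, the test that rejects when $B_n>n$ has level at most $1/n$. Its power tends to one uniformly in $(\mu,C)$.*

A single prior with full support thus reaches the threshold of every shape. Below the threshold, the posterior can be described completely.

**Corollary 1.** *Suppose that the true shape has $\alpha_c>\alpha$ and that $\pi(\alpha_c=\alpha)=0$. Then $B_n\to\pi(\alpha_c>\alpha)$ in probability. If this limit is positive, the posterior on shapes converges to $\pi(\cdot\mid\alpha_c>\alpha)$ in total variation, in probability.*

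In this regime the data exclude the shapes that would have been detected and leave the prior odds among all the others unchanged. This includes the odds on the number of components.

### 3.3 Clustering

To avoid label switching, we assess a clustering through the indicators $s_{ij}=\mathbb 1\{z_i=z_j\}$. A rule returns numbers $\hat s_{ij}\in[0,1]$ and incurs the loss
$$
\mathcal L(\hat s)=\binom n2^{-1}\sum_{i<j}(\hat s_{ij}-s_{ij})^2 .
$$
Given the shape, the Bayes rule is the posterior similarity matrix $s^*_{ij}=\mathbb P(z_i=z_j\mid V)$. For independent copies $(z,\omega_R)$ and $(z',\omega_R')$ of $(z_1,\omega_R)$, the corresponding risk in dimension $r$ is
$$
e(R)=\mathbb E\,\mathrm{var}\big(\mathbb 1\{z=z'\}\mid\omega_R,\omega'_R\big).
$$

**Theorem 3.** *Suppose that the maximiser $R_*$ in (4) is unique, and that either $R_*=0$ or the $k$ conditional laws of $\omega_{R_*}$ given the label are distinct. Then $\mathcal L(s^*)\to e(R_*)$ in probability, whatever $(\mu,C)$, and*
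$$
\inf_{\hat s}\ \sup_{\mu,C}\ \mathbb E\,\mathcal L(\hat s)\to e(R_*).
$$
*The infimum is over all rules, including those that use $P$.*

The second hypothesis holds whenever $R_*$ is zero or invertible, so it is automatic for $r=1$. Below the threshold the limit is $e(0)$, the risk of the constant guess $\sum_jp_j^2$. Above it, the risk is that of an oracle who knows $(\mu,C)$ but sees each $Y_i$ through Gaussian noise of precision $R_*$.

## 4 The case of two components

**Example 4.1.** Consider $\frac12\mathcal N(\mu-b,\Gamma)+\frac12\mathcal N(\mu+b,\Gamma)$, with separation $\Delta=b^\top\Gamma^{-1}b$. Here $r=1$ and the shape is $\frac12\mathcal N(-\varphi,1-\varphi^2)+\frac12\mathcal N(\varphi,1-\varphi^2)$. The parameter $\varphi^2=\Delta/(1+\Delta)$ is the squared radius in the parameterisation of Kamary et al. With $\gamma=R\Delta/(1+\Delta+R)$, the chain rule for mutual information gives
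$$
\Psi_\alpha(R)=\frac\alpha2\log\Big(1+\frac R\alpha\Big)-\frac12\log\Big(1+\frac R{1+\Delta}\Big)-\gamma+\mathbb E\log\cosh(\gamma+\sqrt\gamma\,\xi).
$$
Outside a countable set of values of $\alpha$, the minimax clustering risk tends to
$$
\tfrac14\big[1-\{\mathbb E\tanh^2(\gamma_*+\sqrt{\gamma_*}\,\xi)\}^2\big],
$$
where $\gamma_*$ corresponds to $R_*$.

The last two terms of $\Psi_\alpha$ sum to at least $-\log2$. Taking $R=\alpha(1+\Delta)$ yields
$$
\alpha_c\le\frac{2\log2}{\log(1+\Delta)-1}
$$
whenever the denominator is positive. For any $\varepsilon>0$, a sample of size $(1+\varepsilon)d$ is therefore supercritical once $\Delta$ exceeds a constant depending only on $\varepsilon$.

## 5 Conclusion

The improper prior on global moments has a frequentist justification in high dimension. Its Bayes factor detects a mixture as soon as any test can do so uniformly over the unknown moments. Given the shape, and under the hypotheses of Theorem 3, its similarity matrix is asymptotically minimax.

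The results leave out the critical value $\alpha=\alpha_c$ and mixtures whose covariances differ in a growing number of directions. They also make no claim about computation. Davis et al. (2021) give evidence that efficient algorithms need far more observations.

# Supplementary material

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lesssim$ for inequality up to a constant independent of $n$. The Wishart law with identity scale is $\mathcal W_p(\nu)$. For a matrix $y$ with $n$ rows, $y^\circ$ is $y$ with its columns centred. Put
$$
V^\circ=V\cap\mathbf 1^\perp,\qquad U=Y^\circ(Y^{\circ\top}Y^\circ)^{-1/2}.
$$
The columns of $U$ are orthonormal, and $\mathbb E\|U-Y/\sqrt n\|_F^2\to0$ by (2). Given $(z,Y)$, the subspace $V$ is uniform among those of dimension $d+1$ that contain $\mathbf 1$ and the columns of $U$.

## A Proof of Lemma 1

Let $q$ be the density of the matrix $(Y,G)$. In the marginal likelihood, replace $(\mu,C)$ by the standardised sample $y=(X-\mathbf 1\mu^\top)C^{-\top}$, whose columns range over $V$. Up to a factor not involving the shape, the marginal likelihood becomes
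$$
\int_{V^d}q(y)\det(y^{\circ\top}y^\circ)^{m/2}\,\mathrm dy .
$$
By the linear Blaschke–Petkantschin formula in $\mathbf 1^\perp$, Lebesgue measure on $n\times d$ matrices is a constant times $\det(y^{\circ\top}y^\circ)^{m/2}\mathrm dy$ on $V^d$, integrated over uniform $V$. The displayed integral is therefore proportional to the density of $V$. Its normalised integrand is the conditional density of $(Y,G)$ given $V$. The law of $z$ given $Y$ is the same in both descriptions. ∎

## B Proof of Lemma 2

**The orientation.** For $1\le j\le d-r$, draw independently
$$
\kappa_j\sim\mathrm{Beta}\Big(\frac{d-j+1-r}2,\frac m2\Big),\qquad b_j\mid\kappa_j\sim\mathcal N\Big(0,\frac{\kappa_j^{-1}-1}{n-j}\,I_r\Big).
$$
Let $g_j$ be the $j$th column of $G$, and put $Y^{(1)}=Y$. At step $j$, multiply $(Y^{(j)},g_j)$ on the right by an orthogonal matrix depending only on $b_j$, so as to obtain $(x_j,Y^{(j+1)})$ with
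$$
x_j=(Y^{(j)}b_j+g_j)/\sqrt{1+|b_j|^2}.
$$
For the last $r$ columns, take $Y^{(d-r+1)}$ times an independent standard Gaussian $r\times r$ matrix. The resulting matrix $X^0=(x_1,\dots,x_d)$ has the form (3), with $C$ independent of $(z,Y,G)$.

Let $\Theta=(\theta_1,\dots,\theta_d)$ be the Gram–Schmidt basis of the centred columns of $X^0$. Let $\Theta'$ be a uniform orthonormal basis of $V^\circ$. We compare their laws given $Y$, one column at a time.

Let $H_j$ be the orthogonal complement of $\mathbf 1,\theta_1,\dots,\theta_{j-1}$, which has dimension $n-j$. Let $E_j$ be the projection of $Y^{(j)}/\sqrt{n-j}$ on $H_j$, and $J_j$ the projector on its column space. This space is also spanned by the projection of $Y$, so $J_j$ depends only on $Y,\theta_1,\dots,\theta_{j-1}$. Given the past and $\kappa_j$, the vector $\theta_j$ is the direction of a centred Gaussian vector in $H_j$ with covariance
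$$
I+(\kappa_j^{-1}-1)E_jE_j^\top .
$$

Suppose that $E_jE_j^\top$ were replaced by $J_j$. After multiplication by $\sqrt{\kappa_j}$, this Gaussian vector would be standard on the range of $J_j$. Its orthogonal part would be independent and isotropic, with squared length
$$
\kappa_j\chi^2_{n-j-r}\sim\chi^2_{d-j+1-r}.
$$
Its direction would thus be uniform in a uniformly chosen $(d-j+1)$-dimensional subspace of $H_j$ containing the range of $J_j$. This is exactly the conditional law of $\theta'_j$ given $Y$ and the preceding columns.

By convexity and data processing, step $j$ contributes at most
$$
\mathrm{KL}\{\mathcal N(0,E_j^\top E_j)\,\|\,\mathcal N(0,I_r)\}
$$
to the divergence between the two laws. The last $r$ columns contribute at most $r$ times this quantity, with $j=d-r+1$. Under the Gaussian shape, $(n-j)E_j^\top E_j\sim\mathcal W_r(n-j)$, so each term has expectation $O(1/m)$. By the chain rule, the conditional divergence $D_n(Y)$ of $\Theta$ from $\Theta'$ satisfies $\mathbb E_0D_n=O(d/m)=O(1)$.

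By rotation invariance, $D_n$ is a function of $(\sum Y_i,\sum Y_iY_i^\top)$. Prokhorov's theorem states that the central limit theorem holds in total variation if the summands have finite nonsingular covariance and some partial sum has a density (see Bally and Caramellino, 2016). It applies to this statistic under both shapes, with the same centring. The two laws of the statistic are therefore mutually contiguous, and $D_n$ is bounded in probability under $P$.

For any event whose conditional probabilities given $Y$ are $u$ under $(z,\Theta)$ and $u'$ under $(z,\Theta')$, we have $u\log(1/u')\le D_n+\log2$. Hence the law of $(z,\Theta)$ is contiguous to that of $(z,\Theta')$. Under the Gaussian shape, both bases are uniform $d$-frames of $\mathbf 1^\perp$.

**The global moments.** Consider the maps $x\mapsto\mathbf 1b^\top+xT$, with $T$ upper triangular with positive diagonal. They form a solvable, hence amenable, group. For any compact subset and any $\varepsilon>0$, there is therefore a probability measure on the group that moves by at most $\varepsilon$ in total variation under right translation by elements of that subset (Bondar and Milnes, 1981).

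We have $X^0=t(\Theta)$ for a random element $t$ of the group. Choose a compact set containing $t$ with probability at least $1-1/n$ under both shapes, and draw $t'$ independently from the corresponding measure with $\varepsilon=1/n$. Put $X=t'(X^0)$ and $X'=t'(\Theta')$. The law of $(z,X)$ is within $2/n$ of that of $(z,t'(\Theta))$, which proves both claims. ∎

## C Proof of Theorem 1

### C.1 Side information

Let $\mathcal O$ be an observation, jointly distributed with $Y$, whose law has finite divergence from a given reference law. For $h\succeq0$, add the observation $W_h=Yh^{1/2}+Z$, where $Z$ is an independent standard Gaussian matrix. Let $\Lambda(h)$ be the log-density of $(\mathcal O,W_h)$ with respect to the product of the reference law and the law of $Z$.

Brackets $\langle\cdot\rangle$ denote conditional expectation given $(\mathcal O,W_h)$, and $U_1,U_2$ denote conditionally independent copies of $U$. Put
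$$
F_n(h)=n^{-1}\mathbb E\Lambda(h),\qquad M=\langle Y\rangle,\qquad Q_n(h)=n^{-1}\mathbb E[M^\top M].
$$
We use the following standard facts (Reeves, Pfister and Dytso, 2018).

- The function $F_n$ is convex and continuously differentiable, with $\nabla F_n=Q_n/2$.
- Independent observations with parameters $h$ and $h'$ are equivalent to one with parameter $h+h'$. In particular, $0\preceq Q_n(h)\preceq Q_n(h+h')\preceq I$.
- Without $\mathcal O$, $F_n$ equals $\psi(R):=\frac12\operatorname{tr}R-\mathcal I(R)$. The second derivative of $\psi$ in the direction $D$ is $\frac12\mathbb E\operatorname{tr}[\{\mathrm{cov}(Y_1\mid\omega_R)D\}^2]$.

Set
$$
c_\alpha(R)=\tfrac12\operatorname{tr}R-\tfrac\alpha2\log\det(I+R/\alpha),
$$
so that $\Psi_\alpha=\psi-c_\alpha$. For $0<\beta\le1$, define
$$
F_\beta(\alpha,h)=\max_{R\succeq0}\{\psi(h+R)-c_\alpha(R/\beta)\}. \tag{6}
$$
We shall prove that, for $\mathcal O=V$ with the uniform reference law,
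$$
n^{-1}\Lambda(h)\to F_1(\alpha,h)\quad\text{in }L^1,\text{ for every }h\succeq0. \tag{7}
$$
The case $h=0$ is the first claim of the theorem.

**Lemma 4.** *Suppose that $\mathbb E|\Lambda(h)-\mathbb E\Lambda(h)|=o(n)$ for every $h$. Fix $h\succeq0$ and $t>0$, and let $\delta_n=\operatorname{tr}\{Q_n(h+tI)-Q_n(h)\}$. Then*
$$
\mathbb E\|U_1^\top U_2-Q_n(h)\|_F\lesssim\sqrt{\delta_n}+o(1),
$$
*with a constant depending only on $r$.*

*Proof.* Let $\lambda$ be the largest eigenvalue of the conditional covariance matrix of the $nr$ entries of $Y$. A further observation $\sqrt t\,Y+Z'$ estimates the corresponding linear combination with squared error $1/t$. It therefore reduces the total conditional variance by at least $\lambda-1/t$, and $\mathbb E\lambda\le n\delta_n+1/t$.

For conditionally independent copies $Y,Y'$, write
$$
Y^\top Y'-M^\top M=(Y-M)^\top Y'+M^\top(Y'-M).
$$
Every entry of either term has conditional second moment at most $\lambda\langle\|Y\|_F^2\rangle$. Hence
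$$
n^{-1}\mathbb E\|Y^\top Y'-M^\top M\|_F\lesssim\{\delta_n+1/(nt)\}^{1/2}.
$$

Next fix a unit vector $v\in\mathbb R^r$, and observe in addition $sYv$ plus a standard Brownian motion, for $0\le s\le t$. Let $M_s$ be the conditional mean of $Y$ at time $s$. By the likelihood ratio formula of Kailath (1969),
$$
\Lambda(h+tvv^\top)-\Lambda(h)=\frac12\int_0^t|M_sv|^2\,\mathrm ds+\int_0^tM_sv\cdot\mathrm d\tilde B_s,
$$
where $\tilde B$ is the innovation Brownian motion. The stochastic integral has variance at most $nt$. Since $\mathbb E\|M_s-M\|_F^2\le n\delta_n$, we also have $\mathbb E\big||M_sv|^2-|Mv|^2\big|\le2n\sqrt{\delta_n}$.

The left side is concentrated by assumption. Thus $|Mv|^2/n$ is within $4\sqrt{\delta_n}+o(1)$ of its mean in $L^1$. Polarise in $v$, and replace $Y/\sqrt n$ by $U$. ∎

**Lemma 5.** *For any sequence of conditioning $\sigma$-fields, suppose that $U_1^\top U_2$ converges in probability to a constant matrix $Q$. Put $\hat U=\langle U\rangle$. Then $U^\top\hat U\to Q$ and $\hat U^\top\hat U\to Q$ in probability. For $\rho$ integrable under $\mathcal N(0,I_r)$ and $a\in\mathbb R^n$, let*
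$$
\bar\rho(a)=\langle\rho(U^\top a)\rangle,\qquad \hat\rho(a)=\mathbb E_\xi\,\rho\big(\hat U^\top a+(I-\hat U^\top\hat U)^{1/2}\xi\big).
$$
*Then $\mathbb E|\bar\rho(g)-\hat\rho(g)|\to0$ for an independent $g\sim\mathcal N(0,I_n)$.*

*Proof.* The first claims follow from conditional Jensen's inequality. Both maps $\rho\mapsto\bar\rho$ and $\rho\mapsto\hat\rho$ are contractions in $L^1$, so we may take $\rho$ bounded and continuous. Let $K(T)=\mathbb E\rho(\xi)\rho(\xi')$, where $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $T$. This function is bounded and continuous, and
$$
\mathbb E\{\bar\rho(g)-\hat\rho(g)\}^2=\mathbb E\big[K(U_1^\top U_2)-2K(U^\top\hat U)+K(\hat U^\top\hat U)\big]\to0. \qquad ∎
$$

### C.2 A smoothed experiment

Fix $\beta<1$. Given $Y$, let $a_1,a_2,\dots$ be independent $\mathcal N(0,I_n-\beta UU^\top)$ vectors. Their density with respect to $\mathcal N(0,I_n)$ is $\rho(U^\top a)$, where
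$$
\rho(x)=(1-\beta)^{-r/2}\exp\{-\beta|x|^2/(2-2\beta)\}
$$
is bounded. Take for $\mathcal O$ the matrix $A$ with rows $a_1,\dots,a_j$, where $j\le n$, with the standard Gaussian reference law.

**Concentration.** We claim that $\mathrm{var}\,\Lambda(h)\lesssim n$.

The law $P$ satisfies a Poincaré inequality. Indeed, each component does, and each dominates a multiple of the uniform law on the unit ball. The mean of a function under any component is therefore within a constant number of that component's standard deviations of its mean over the ball.

Write $A=Z'\{I-(1-\sqrt{1-\beta})UU^\top\}$, with $Z'$ standard Gaussian. Differentiation gives
$$
\nabla_A\Lambda=-\frac\beta{1-\beta}A\langle UU^\top\rangle,\qquad \nabla_{W_h}\Lambda=Mh^{1/2}.
$$
The map $Y\mapsto UU^\top$ has derivative at most $2/s_{\min}(Y^\circ)$ in Frobenius norm. The tensorised Poincaré inequality in $(Y,Z,Z')$ yields
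$$
\mathrm{var}\,\Lambda\lesssim\mathbb E\|Z'\|^2+\mathbb E\|Z'\|^4\,\mathbb E\operatorname{tr}(Y^{\circ\top}Y^\circ)^{-1}+\mathbb E\|M\|_F^2 .
$$
Here $\mathbb E\|Z'\|^4\lesssim n^2$ and $\mathbb E\|M\|_F^2\le nr$. Moreover, $Y$ is $\sqrt c$ times a standard Gaussian matrix plus an independent matrix. The squared distance from each of its columns to the span of $\mathbf 1$ and the other columns thus stochastically dominates $c\chi^2_{n-r}$. The expected trace is $O(1/n)$, and the claim follows.

**The limiting equation.** Write $F_n(j/n,h)$ for $F_n(h)$ with $j$ rows, and interpolate linearly in the first argument. By the chain rule,
$$
n\{F_n((j+1)/n,h)-F_n(j/n,h)\}=\mathbb E[\bar\rho(g)\log\bar\rho(g)]\in[0,\log\sup\rho]. \tag{8}
$$
The functions $F_n$ are therefore uniformly Lipschitz. Let $F$ be a locally uniform limit along a subsequence. It is convex in $h$, and $F(0,\cdot)=\psi$.

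Fix $s$ and a point $h\succ0$ at which $F(s,\cdot)$ is differentiable, and take $j=\lfloor sn\rfloor$. By convexity, $Q_n(h)\to2\nabla F(s,h)$, and $\limsup_n\delta_n\to0$ as $t\downarrow0$. Lemma 4 gives $U_1^\top U_2\to2\nabla F(s,h)$.

Since $\rho$ is bounded, Lemma 5 allows us to replace $\bar\rho$ by $\hat\rho$ in (8). The function $\hat\rho$ is the relative density of $\mathcal N(0,I-\beta\hat U\hat U^\top)$. So (8) converges to $H(\nabla F(s,h))$, where
$$
H(q)=-\tfrac12\log\det(I-2\beta q)-\beta\operatorname{tr}q .
$$
By bounded convergence,
$$
\partial_sF=H(\nabla F)\quad\text{almost everywhere},\qquad 0\preceq\nabla F\preceq I/2. \tag{9}
$$

**Its solution.** On this range of gradients, $H$ is smooth and convex, and $\nabla H\succeq0$. Its convex conjugate satisfies $\alpha H^*(R/\alpha)=c_\alpha(R/\beta)$ for $R\succeq0$.

Let $F^\varepsilon$ be a mollification of $F$ in $h$, defined for $h\succ\varepsilon I$. Put
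$$
\eta^\varepsilon=\partial_sF^\varepsilon-H(\nabla F^\varepsilon).
$$
By (9), $\eta^\varepsilon$ is bounded and tends to zero almost everywhere. By Jensen's inequality it is nonnegative. For a path $h(u)$ starting at $h$ with velocity $v(u)\succeq0$,
$$
F^\varepsilon(\alpha,h)=F^\varepsilon(0,h(\alpha))+\int_0^\alpha\big[H(\nabla F^\varepsilon)-\operatorname{tr}(v\nabla F^\varepsilon)+\eta^\varepsilon\big](\alpha-u,h(u))\,\mathrm du. \tag{10}
$$

For the constant velocity $v=R/\alpha$, the integrand is at least $-H^*(R/\alpha)$. Letting $\varepsilon\to0$ gives $F(\alpha,h)\ge F_\beta(\alpha,h)$.

For the reverse inequality, follow the flow with velocity $v=\nabla H(\nabla F^\varepsilon)$. The integrand is now $-H^*(v)+\eta^\varepsilon$. By convexity of $H^*$,
$$
F^\varepsilon(\alpha,h)\le F_\beta(\alpha,h)+O(\varepsilon)+\int_0^\alpha\eta^\varepsilon(\alpha-u,h(u))\,\mathrm du .
$$
The velocity field is bounded, and its divergence $\operatorname{tr}(\nabla^2H\,\nabla^2F^\varepsilon)$ is nonnegative because both Hessians are positive semidefinite. By Liouville's formula, each flow map is injective with Jacobian at least one.

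Integrate over starting points in a closed ball inside the open cone. The last term is then at most the integral of $\eta^\varepsilon$ over a fixed compact set, which tends to zero. Hence $F(\alpha,\cdot)=F_\beta(\alpha,\cdot)$ on the open cone, and on its closure by continuity.

The limit does not depend on the subsequence. Writing $\Lambda_\beta$ for the log-density with $m$ rows, we conclude that
$$
n^{-1}\Lambda_\beta(h)\to F_\beta(\alpha,h)\quad\text{in }L^1. \tag{11}
$$

### C.3 Removing the smoothing

Let $A_1$ have $m$ independent rows with law $\mathcal N(0,I-UU^\top)$, and realise the smoothed observation as
$$
A_\beta=\sqrt\beta A_1+\sqrt{1-\beta}\,A',
$$
with $A'$ an independent standard Gaussian matrix. The span of the centred rows of $A_1$ may be identified with $V^\perp$.

By the polar decomposition, $A_1$ is obtained from $V$ by independently drawing row means, a uniform basis of $V^\perp$, and a Gram matrix. In particular, $A_\beta$ is a randomisation of $V$. The Gram matrix has law $\mathcal W_m(n-1-r)$, against $\mathcal W_m(n-1)$ under the reference law. By Bartlett's decomposition, their divergence is a sum of $m$ terms $\mathrm{KL}(\chi^2_{\nu-r}\|\chi^2_\nu)$ with $\nu\ge d$, and is thus $o(n)$. The log-densities $\Lambda_1$ of $(A_1,W_h)$ and $\Lambda$ of $(V,W_h)$ therefore satisfy $\mathbb E|\Lambda_1-\Lambda|=o(n)$.

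The passage from $A_1$ to $A_\beta$ preserves the reference law, so $\mathbb Ee^{\Lambda_\beta-\Lambda_1}\le1$. Also $F_\beta\uparrow F_1$ as $\beta\uparrow1$. With (11), these facts give
$$
\mathbb E\{F_1(\alpha,h)-\Lambda/n\}_+\to0. \tag{12}
$$

It remains to bound $\mathbb E\Lambda$ from above. Write $e^\Lambda=L(V,W_h)$, where $L(V,w)=\mathbb E_0[q_w(Y)\mid V]$ and
$$
q_w(y)=\prod_i(f/\phi)(y_i)\,\exp\{\operatorname{tr}(wh^{1/2}y^\top)-\tfrac12\operatorname{tr}(yhy^\top)\}.
$$
If $O$ is orthogonal and fixes $\mathbf 1$, rotation invariance under $\mathbb E_0$ gives
$$
L(OV,W_h)/L(V,W_h)=\langle q_{W_h}(OY)/q_{W_h}(Y)\rangle .
$$
Since $|\nabla\log f(y)|\lesssim1+|y|$, Jensen's inequality yields
$$
\log L(V,W_h)-\log L(OV,W_h)\lesssim\|O-I\|\big(n+\langle\|Y\|_F^2\rangle+\|W_h\|_F^2\big). \tag{13}
$$

Let $V_\beta$ be the orthogonal complement of the centred rows of $A_\beta$. With probability tending to one, $\|A'\|\le3\sqrt n$ and the centred $A_1$ has smallest singular value at least $\frac12(1-\sqrt\alpha)\sqrt n$. For $\beta\ge1/2$, the principal angles between $V$ and $V_\beta$ are then $O(\sqrt{1-\beta})$. Rotating through these angles gives $O$ with $OV=V_\beta$ and $\limsup_n\mathbb E\|O-I\|^2\lesssim1-\beta$.

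Under the reference law, $L(V_\beta,W_h)$ has mean one. Gibbs' inequality, (13) and the Cauchy–Schwarz inequality give
$$
\mathbb E\Lambda_\beta\ge\mathbb E\log L(V_\beta,W_h)\ge\mathbb E\Lambda-O(n\sqrt{1-\beta})-o(n),
$$
with a constant independent of $\beta$. Thus $\limsup_n\mathbb E\Lambda/n\le F_1(\alpha,h)$. Together with (12), this proves (7).

### C.4 Unknown shape

Divergence from $P$ is continuous in the mixture parameters. So, for $\varepsilon>0$, the set $\{P':\mathrm{KL}(P\|P')<\varepsilon\}$ has prior mass $\pi_\varepsilon>0$. By data processing and Jensen's inequality,
$$
\mathbb E\log\frac{L_P}{B_n}\le\mathrm{KL}\Big(P^{\otimes n}\,\Big\|\int P'^{\otimes n}\pi(\mathrm dP')\Big)\le n\varepsilon-\log\pi_\varepsilon .
$$
Since $\mathbb E[B_n/L_P]\le1$, it follows that $\mathbb E|\log(L_P/B_n)|=o(n)$. ∎

## D Proof of Lemma 3

For $R\ne0$, $\Psi_\alpha(R)$ is strictly increasing in $\alpha$. This gives (b), apart from the statement about the jump. The formula for the second derivative of $\psi$ shows that, as $R\to0$,
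$$
\Psi_\alpha(R)=-\tfrac14(\alpha^{-1}-1)\operatorname{tr}R^2+o(\|R\|^2).
$$
For each $\alpha_1<1$ there is thus a punctured neighbourhood of zero on which $\Psi_\alpha<0$ for all $\alpha\le\alpha_1$. This proves the jump.

Outside that neighbourhood, (5) gives
$$
2\Psi_\alpha(R)\le r\alpha\log(1+\|R\|/\alpha)-\log(1+c\|R\|),
$$
which is negative for all such $R$ if $\alpha$ is small. Hence $\alpha_c>0$. Since $\omega_I$ is non-Gaussian with covariance $2I$, we have $\mathcal I(I)<\frac r2\log2$. So $\Psi_\alpha(I)>0$ for $\alpha$ near one, and $\alpha_c<1$.

For (c), put $Q(R)=R(\alpha I+R)^{-1}=2\nabla c_\alpha(R)$. At a maximiser, the matrix $D=2\nabla\psi(R)-Q(R)$ satisfies $D\preceq0$ and $DR=0$. For $v\in\ker R$, we have $v^\top Dv=2v^\top\nabla\psi(R)v\ge0$, so $Dv=0$. Hence $D=0$, that is,
$$
2\nabla\psi(R)=Q(R). \tag{14}
$$
The envelope theorem applied to (6) now gives, for $h\succeq0$,
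$$
F_1(\alpha,h)=\Phi(\alpha)+\tfrac12\,\sigma(h)+o(\|h\|),\qquad \sigma(h)=\max_R\operatorname{tr}\{hQ(R)\}, \tag{15}
$$
where $R$ ranges over the maximisers.

The function $\sigma$ is subadditive by definition. It is also superadditive, because monotonicity of $Q_n$ gives $F_n(h+h')-F_n(h)\ge F_n(h')-F_n(0)$, and this passes to the limit by (7). Let $R_+$ attain $\sigma(I)$. For $0\preceq h\preceq I$, the identity $\sigma(h)+\sigma(I-h)=\sigma(I)$ shows that $R_+$ also attains $\sigma(h)$. Therefore $Q(R)\preceq Q(R_+)$ for every maximiser $R$.

Locally, $\Phi$ is a maximum of functions of $\alpha$ with uniformly bounded second derivatives. It is thus differentiable outside a countable set. At a point of differentiability, all maximisers give the same value of
$$
\partial_\alpha\Psi_\alpha(R)=-\tfrac12\{\log\det(I-Q(R))+\operatorname{tr}Q(R)\}.
$$
This expression is strictly increasing in each eigenvalue of $Q(R)$. So every maximiser equals $R_+$. ∎

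## E Proofs of Theorem 2 and Corollary 1

The next lemma is also used for Theorem 3. Put $\Pi=\mathbb E[UU^\top\mid V]$.

**Lemma 6.** *Suppose that $R_*$ is the unique maximiser, and let $Q_*=Q(R_*)$. There are $t_n\to0$ such that, with conditioning on $\mathcal F_n=\sigma(V,W_{t_nI})$,*
$$
U_1^\top U_2\to Q_*\ \text{in probability},\qquad \mathbb E\|\Pi-\hat U\hat U^\top\|_F^2\to0 .
$$

*Proof.* For symmetric $D$ with $\|D\|\le1$, convexity gives
$$
\tfrac t2\operatorname{tr}\{DQ_n(tI)\}\le F_n(tI+tD)-F_n(tI).
$$
By (7) and (15),
$$
\lim_{t\downarrow0}\limsup_n\|Q_n(tI)-Q_*\|=0. \tag{16}
$$
Lemma 4 with $h=tI$ gives the first claim, provided that $t_n$ tends to zero slowly enough.

For an observation $\mathcal G$, put $N(\mathcal G)=\mathbb E\|\mathbb E[UU^\top\mid\mathcal G]\|_F^2$. This equals $\mathbb E\|U_1^\top U_2\|_F^2$ for copies drawn given $\mathcal G$, and it cannot increase under randomisation of $\mathcal G$. The first claim gives $N(\mathcal F_n)\to\|Q_*\|_F^2$. Expanding the square and using Lemma 5 gives $\mathbb E\|\langle UU^\top\rangle-\hat U\hat U^\top\|_F^2\to0$. By Pythagoras' theorem, it remains to prove
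$$
\liminf_nN(V)\ge\|Q_*\|_F^2. \tag{17}
$$

Fix $\beta<1$, $0<\eta<\alpha$ and $t>0$, and let $A^j$ consist of the first $j$ rows of $A_\beta$. The mutual information between $A_\beta$ and $W_{tI}$ is at most $nrt/2$. By the chain rule, for large $n$ there is $j\in[(\alpha-\eta)n,m)$ such that the mutual information between $a_{j+1}$ and $W_{tI}$, given $A^j$, is at most $rt/\eta$.

The predictive relative densities of $a_{j+1}$, with and without $W_{tI}$, are both bounded by $\sup\rho$. Their expected squared $L^2$ distance is therefore at most $4(\sup\rho)\,rt/\eta$. Each satisfies
$$
\mathbb E_g[\bar\rho(g)(gg^\top-I)]=-\beta\langle UU^\top\rangle .
$$
Since $\mathrm{var}(g^\top Dg)=2\|D\|_F^2$ for symmetric $D$, the Cauchy–Schwarz inequality gives
$$
N(V)\ge N(A^j)\ge N(A^j,W_{tI})-8\beta^{-2}(\sup\rho)\,rt/\eta .
$$

Let $Q_n'$ be the matrix $Q_n(tI)$ for the observation $A^j$. Jensen's inequality gives $N(A^j,W_{tI})\ge\|Q'_n\|_F^2-o(1)$. Since $A^j$ is a randomisation of $V$, we have $Q'_n\preceq Q_n(tI)$. If $R'$ is a maximiser defining $F_\beta(\alpha-\eta,0)$, then convexity and (11) yield
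$$
\liminf_n\operatorname{tr}Q'_n\ge\tfrac2t\{F_\beta(\alpha-\eta,tI)-F_\beta(\alpha-\eta,0)\}\ge2\operatorname{tr}\nabla\psi(R').
$$
As $(\beta,\eta)\to(1,0)$, coercivity and uniqueness give $R'\to R_*$. By (14), the right side tends to $\operatorname{tr}Q_*$. Together with (16) and $Q'_n\preceq Q_n(tI)$, this forces $Q'_n$ to approach $Q_*$. Letting $n\to\infty$, then $t\to0$, then $(\beta,\eta)\to(1,0)$ proves (17). ∎

**Proof of Theorem 2.** Part (b) follows from Theorem 1 and Markov's inequality.

For (a), Lemma 3 gives $R_*=0$. Let $Y,Y'$ be conditionally independent given $V$, and put $T=U^\top U'$. By Lemma 6,
$$
\mathbb E\|T\|_F^2=\mathbb E\|\Pi\|_F^2\to0 .
$$
Let $\mathcal E$ be the event that $\|T\|_F\le\varepsilon$ and that the empirical mean and covariance of both $Y$ and $Y'$ are within $n^{-1/3}$ of $0$ and $I$. Then $b=\mathbb P(\mathcal E\mid V)$ tends to one in probability.

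Under the Gaussian shape, $U$ and $U'$ are independent uniform frames of $V^\circ$, independent of the empirical moments. So $T$ is distributed as the $r\times r$ corner of a Haar orthogonal matrix of order $d$. If $Y$ and $Y'$ were independent, the order would be $n-1$. For order $\nu\ge2r$, this corner has density
$$
\gamma_\nu\det(I-T^\top T)^{(\nu-2r-1)/2}
$$
(Eaton, 1989), and Laplace's method gives $\gamma_\nu\sim(\nu/2\pi)^{r^2/2}$. By rotation invariance, the two joint laws of $(Y,Y')$ agree given $T$. Therefore
$$
\mathbb E[L_P\,b]=\mathbb E_0[L_P^2\,b]=\frac{\gamma_d}{\gamma_{n-1}}\,\mathbb E_{\mathrm{ind}}\big[\det(I-T^\top T)^{-m/2}\,\mathbb 1_{\mathcal E}\big], \tag{18}
$$
where $\mathbb E_{\mathrm{ind}}$ treats $Y$ and $Y'$ as independent samples from $P$.

Under this last law, $S=n^{-1/2}\sum_iY_iY_i'^\top$ is a normalised sum of centred vectors in $\mathbb R^{r^2}$. They have identity covariance and a finite moment generating function near zero. Both $S$ and $\sqrt n\,T$ converge to a standard Gaussian matrix.

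Fix $\alpha<\alpha'<\alpha''<1$, and take $\varepsilon$ small. On $\mathcal E$ and for large $n$, we have $\|S\|_F\le2\varepsilon\sqrt n$, and the integrand in (18) is $\lesssim\exp(\alpha'\|S\|_F^2/2)$. Chernoff's bound along a finite net of directions gives
$$
\mathbb P_{\mathrm{ind}}(\|S\|_F>x)\lesssim e^{-\alpha''x^2/2},\qquad 0\le x\le2\varepsilon\sqrt n .
$$
The integrand is thus uniformly integrable, and (18) converges to
$$
(1-\alpha)^{r^2/2}\,\mathbb E\exp(\alpha\chi^2_{r^2}/2)=1 .
$$

Since $\mathbb E[1/L_P]=1$ and $\mathbb Eb\to1$, we obtain $\mathbb E[b(L_P+L_P^{-1}-2)]\to0$. Hence $L_P\to1$ in probability under $P$, and
$$
\mathbb E_0|L_P-1|=2\,\mathbb E(1-1/L_P)_+\to0 .
$$
This settles invariant tests, which are functions of $V$.

Now take arbitrary tests whose level tends to zero. By Lemma 2(b), they reject $X'$ with vanishing probability under the Gaussian shape. The same then holds under $P$, because $X'$ is generated from $V$. By Lemma 2(a), their power averaged over the prior on $(\mu,C)$ tends to zero. ∎

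**Proof of Corollary 1.** By Theorem 2(a), we may assume that the true shape is Gaussian. By bounded convergence,
$$
\mathbb E_0\int_{\alpha_c>\alpha}|L_P-1|\,\pi(\mathrm dP)\to0 .
$$
Let $\pi'$ be the restriction of $\pi$ to $\{\alpha_c<\alpha\}$, and put $B'_n=\int L_P\,\pi'(\mathrm dP)$. Almost every shape under $\pi'$ lies in the support of $\pi'$. Theorem 1 therefore gives
$$
\mathbb E_0[B'_n\mathbb 1\{B'_n\le n\}]=\int\mathbb P_P(B'_n\le n)\,\pi'(\mathrm dP)\to0 .
$$
Also $\mathbb P_0(B'_n>n)\le1/n$. So $B'_n\to0$ in probability, and both claims follow. ∎

## F Proof of Theorem 3

We set aside a fixed number $\ell$ of observations and study what the others reveal about them. To lighten notation, $n$, $Y$, $U$ and $V$ now refer to the remaining sample, which does not change $\alpha$. The points set aside are $X^+_l$, with labels $z_l$, for $1\le l\le\ell$. The maximal invariant of the full sample is denoted by $V^+$. Until the last step we take $\mu=0$ and $C=I$.

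**Step 1: the points set aside.** Let $\lambda$ be the $n\times\ell$ matrix whose $l$th column is the unique $\lambda_l\in V^\circ$ with $X^\top\lambda_l=X_l^+-\bar X$, where a bar denotes the sample mean. Then $(V,\lambda)$ is equivalent to $V^+$.

We claim that, up to a vanishing error in total variation and jointly with $(Y,\mathcal F_n)$ and the labels,
$$
\lambda=\mathrm{proj}_{V^\circ}(a_1,\dots,a_\ell)\,\Omega^{-1/2},\qquad a_l=\sqrt\alpha\,UY_l'+(I-UU^\top)g_l. \tag{19}
$$
Here the $(z_l,Y'_l)$ are labelled draws from $P$, $g_l\sim\mathcal N(0,I_n)$ and $\Omega\sim\mathcal W_\ell(m+\ell)$. All of these are mutually independent and independent of $(Y,\mathcal F_n)$.

To prove this, complete $U$ to an orthonormal basis $(U,U_\perp)$ of $V^\circ$, as a function of $(Y,V)$. The equations defining $\lambda$ give
$$
u:=U^\top\lambda=(Y^{\circ\top}Y^\circ)^{-1/2}(Y^+_l-\bar Y)_l,\qquad (G^\top U_\perp)\,U_\perp^\top\lambda=\zeta,
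$$
where $\zeta=(G^+_l-\bar G)_l-G^\top Uu$.

Condition on $Y$ and the $Y_l^+$. Then $\zeta$ is independent of $(V,G^\top U_\perp)$, and its $d-r$ rows are independent centred Gaussian vectors with covariance
$$
I_\ell+n^{-1}\mathbf 1\mathbf 1^\top+u^\top u=I_\ell+O_P(1/n).
$$
Replacing this covariance by $I_\ell$ costs a conditional divergence of $O_P(d/n^2)\to0$.

The matrix $S=G^\top U_\perp U_\perp^\top G$ has law $\mathcal W_{d-r}(n-1-r)$. It is independent of $V$ and of the orthogonal polar factor of $U_\perp^\top G$. After the replacement, $U_\perp^\top\lambda$ therefore has the law of $S^{-1/2}\zeta$, with density proportional to
$$
\det(I+x^\top x)^{-(n-1-r+\ell)/2}.
$$
This is also the law of a standard Gaussian matrix multiplied on the right by $\Omega^{-1/2}$ (Dickey, 1967).

Finally, given $Y$, $\mathcal F_n$, $\Omega$ and the labels, the $r\times\ell$ matrix $u\Omega^{1/2}$ is Gaussian. Its mean and covariance converge in probability to those of $\sqrt\alpha\,(Y_l')_l$, and the limiting covariance is nonsingular. This proves (19). Conditional expectations of bounded variables change by $o(1)$ in $L^1$ under such approximations, so we work with (19) from now on.

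**Step 2: an oracle.** Take $\ell=4$, and let $\mathcal G$ be generated by $\mathcal F_n$, $\Omega$ and the $a_l$. This $\sigma$-field determines $V^+$.

Given $U$ and $z_l=j$, the vector $a_l$ has relative density $\rho_j(U^\top a)$, where $\rho_j$ is the density of $\mathcal N(\sqrt\alpha\,\nu_j,\alpha\Gamma_j)$ divided by $\phi$. By Lemma 6, we can apply Lemma 5 to products of these functions and to the block diagonal frame formed from four copies of $U$. Up to a vanishing error in total variation, the pairs $(z_l,a_l)$ are then independent given $\mathcal F_n$, with
$$
a_l\mid Y_l'\sim\mathcal N(\sqrt\alpha\,\hat UY'_l,\ I-\hat U\hat U^\top).
$$
This is a Gaussian observation of $Y'_l$ with precision
$$
\alpha\,\hat U^\top\hat U(I-\hat U^\top\hat U)^{-1}\to\alpha Q_*(I-Q_*)^{-1}=R_* .
$$

Consequently, the law of the four labels given $\mathcal G$ is within $o_P(1)$ of a product $\tau_1\otimes\dots\otimes\tau_4$. The pairs $(z_l,\tau_l)$ converge jointly to independent copies of a label and its conditional law given $\omega_{R_*}$. In particular,
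$$
\mathbb E\,\mathrm{var}(s_{12}\mid\mathcal G)\to e(R_*). \tag{20}
$$

**Step 3: matching the oracle.** We show that
$$
\limsup_n\mathbb E\,\mathrm{var}(s_{12}\mid V^+)\le e(R_*). \tag{21}
$$
This is immediate if $R_*=0$. Otherwise, take $\ell$ arbitrary. The Gram matrix of the vectors $\sqrt m\,\Pi\lambda_l$ is a function of $V^+$.

We have $\Omega/m\to I$ and $\mathbb E[a_la_l^\top\mid Y,\mathcal F_n]\preceq I$. Lemma 6 thus gives
$$
\sqrt m\,\Pi\lambda_l=\hat U\hat U^\top a_l+o_P(1).
$$
By (19) and Lemma 5, $\hat U^\top a_l$ converges in law to $\sqrt\alpha\,Q_*Y'_l+(Q_*-Q_*^2)^{1/2}\xi_l$. Jointly with the labels, the Gram matrix therefore converges to that of
$$
v_l=Q_*(I-Q_*)^{1/2}(R_*^{1/2}Y'_l+\xi_l),\qquad 1\le l\le\ell .
$$

Each $v_l$ carries the same information about $z_l$ as $\omega_{R_*}$, since only independent noise in $\ker R_*$ has been discarded. The Gram matrix of the infinite sequence $(v_l)$ determines this sequence up to a common orthogonal map. By the law of large numbers, it also determines the law of $v_1$, up to the same map.

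By hypothesis, this law is a mixture of $k$ distinct Gaussians. Finite Gaussian mixtures determine their components and weights up to order (Yakowitz and Spragins, 1968). The probability $\mathbb P(z_1=z_2\mid v_1,v_2)$ is unaffected by the orthogonal map and by the order, so it is a function of the infinite Gram matrix.

By martingale convergence, this probability can be approximated in $L^2$ by a bounded continuous function of a finite Gram matrix. Applying that function to the Gram matrix of the $\sqrt m\,\Pi\lambda_l$ proves (21).

**Step 4: arbitrary rules.** By (20), (21) and Pythagoras' theorem,
$$
s^*_{12}-\tau_1\cdot\tau_2\to0\quad\text{and}\quad s^*_{34}-\tau_3\cdot\tau_4\to0\qquad\text{in }L^2 .
$$
Step 2 now has two consequences.

- The variables $(s_{12}-s^*_{12})^2$ and $(s_{34}-s^*_{34})^2$ are asymptotically independent, each with limiting mean $e(R_*)$. By exchangeability, $\mathcal L(s^*)\to e(R_*)$ in $L^2$.
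- Conditioning first on $\mathcal G$ shows that $\mathbb E|\mathrm{cov}(s_{12},s_{34}\mid V^+)|\to0$.

Return to the full sample, of size $n$, and let $\hat s$ be any randomised function of its maximal invariant. Then
$$
\mathcal L(\hat s)\ge\mathcal L(s^*)+2\binom n2^{-1}\sum_{i<j}(\hat s_{ij}-s^*_{ij})(s^*_{ij}-s_{ij}).
$$
The second moment of the last term is at most $4\,\mathbb E|\mathrm{cov}(s_{12},s_{34}\mid V^+)|+O(1/n)$, which tends to zero. Hence
$$
\mathbb P\{\mathcal L(\hat s)<e(R_*)-\varepsilon\}\to0\qquad\text{for every }\varepsilon>0 .
$$

This applies to any rule evaluated at the artificial data $X'$ of Lemma 2. By contiguity, it also holds for that rule evaluated at $X$, under the prior of that lemma. The minimax risk thus has lower limit at least $e(R_*)$. The invariant rule $s^*$ attains this value for every $(\mu,C)$. ∎
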